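\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath, amsfonts, amssymb, mathtools}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof for Internal Model MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Internal Model MPC (IMMPC) regulates a controllable linear plant with compact polytopic constraints under unmeasured constant and sinusoidal disturbances of known frequencies.
Br\"andle and Allg\"ower showed that, with stable filters and suitable terminal weights, the scheme stays feasible and, for a long enough horizon, approaches the optimal reachable output.
We give a short direct proof based on the projection inequality for convex sets.
Consecutive optimal predictions merge, so the constraints along the horizon become inactive, and first-order optimality then identifies the limit.
The proof needs neither detectability nor a condition on pole-zero cancellations, and it allows shorter horizons.
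As in the original proof, the last predicted input lies on the artificial reference. An example shows that convergence can fail otherwise.
\end{abstract}
\begin{keyword}
Model predictive control, output regulation, artificial references
\end{keyword}

\end{frontmatter}

\section{Introduction}
Model predictive control (MPC) enforces constraints through predictions, so an unmeasured disturbance can cause both constraint violations and a lasting output error.
Without constraints, the error is removed by placing a copy of the disturbance dynamics in the controller \citep{Francis1976}.
Offset-free MPC does this with a disturbance observer or, for constant disturbances, with a model in velocity form \citep{Pannocchia2015}.
The IMMPC of \cite{BA2025} carries the velocity form over to more general signal generators and adds artificial references \citep{Limon2008,Krupa2022}.
Its main guarantee, Theorem~3 of that paper, covers recursive feasibility, constraint satisfaction, and convergence to the optimal reachable output.

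The convergence proof there follows \cite{Limon2008}.
It first shows that the closed loop settles on an artificial reference.
If that reference is not optimal, a cheaper trajectory to a nearby one is constructed, which is a contradiction.
The robust extension of \cite{BA2026} argues in the same way.
Quantitative versions of this argument are available for stage costs that are positive definite in the state \citep{Koehler2023}.
For IMMPC, however, the stage cost is only semidefinite in the extended state, and that state is not controllable.

In this work, we avoid both difficulties by keeping a term that the usual cost decrease discards: the distance between the shifted and the new optimal prediction.
This distance tends to zero.
Hence the vanishing cost of the first stage spreads forward over the horizon, and the constraint margin of the last stage spreads backward.
One directional derivative then finishes the proof.

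\emph{Notation}
We write $\|x\|_Q^2=x^\top Qx$ and $\langle x,y\rangle_Q=x^\top Qy$, and omit $Q=I$.
The integers from $a$ to $b$ form $\mathbb{N}_{[a,b]}$.
The vector $v_{[b,a]}$ stacks $v_b,\ldots,v_a$ and is empty if $b<a$.
The delay operator is $z^{-1}$.
Vector inequalities hold entrywise.

\section{Setup}\label{sec:Setup}
The plant is
\begin{subequations}\label{eq:plant}
\begin{align}
x(t+1)&=Ax(t)+Bu(t)+Ew(t),\\
y(t)&=Cx(t)+Fw(t)
\end{align}
\end{subequations}
for $t\geq0$, with $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$, and $(A,B)$ controllable.
The signals $x$ and $y$ are measured, while $w$ is not.
The pair $(x,u)$ has to stay in the compact polytope
\begin{equation*}
\mathcal{Z}=\{(x,u)\mid \bar Cx+\bar Du\leq\bar c\}.
\end{equation*}
Fix frequencies $\omega_1,\ldots,\omega_{n_S}$. We call a signal \emph{harmonic} if
\begin{equation*}
v_k=\theta_{v,0}+\sum_{j=1}^{n_S}\big(\theta_{v,j,1}\sin(\omega_jk)+\theta_{v,j,2}\cos(\omega_jk)\big),
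\end{equation*}
and collect its coefficients in $\theta_v$.
Advancing $v$ by one step replaces $\theta_v$ by $S_v\theta_v$, where $S_v$ rotates each pair of sine and cosine coefficients.

The disturbance $w$ is harmonic.
The internal model is a scalar polynomial $p(z)=\sum_{i=0}^{n_n}p_iz^{-i}$, $p_0\neq0$, with $p(z)v=0$ for all harmonic $v$.
Running this recursion backward shows that a harmonic signal which vanishes for all large $k$ is zero.

\section{MPC Formulation}\label{sec:Model}
We recall the prediction model of \cite{BA2025}, writing $e_x,e_u$ for their $\tilde e_x,\tilde e_u$.
From arbitrary initial values, these signals are generated for $t\geq n_n$ by the filters
\begin{equation}\label{eq:filter}
q_x(z)e_x=p(z)x,\qquad q_u(z)e_u=p(z)u.
\end{equation}
Here $q_x(z)=\sum_{i=0}^{n_{d,x}}Q_{x,i}z^{-i}$ and $q_u(z)=\sum_{i=0}^{n_{d,u}}Q_{u,i}z^{-i}$, with $Q_{x,0}$ and $Q_{u,0}$ invertible.
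The extended state $\xi(t)$ stacks
\begin{gather*}
x_{[t,t-n_n+1]},\quad y_{[t,t-n_n+1]},\quad u_{[t-1,t-n_n]},\\
e_{x,[t,t-n_{d,x}]},\quad e_{u,[t-1,t-n_{d,u}]}.
\end{gather*}
The next statement is their Theorem~1. We include its proof.

\begin{thm}\label{thm:model}
For $t\geq n_n$, every solution of \eqref{eq:plant} and \eqref{eq:filter} with harmonic $w$ satisfies
\begin{subequations}\label{eq:model}
\begin{align}
q_x(z)e_x(t+1)&=Aq_x(z)e_x(t)+Bq_u(z)e_u(t),\\
p(z)y(t)&=Cq_x(z)e_x(t).
\end{align}
\end{subequations}
Hence, with matrices that do not depend on $w$,
\begin{equation}\label{eq:xi}
\xi(t+1)=A_\xi\xi(t)+B_\xi e_u(t).
\end{equation}
\end{thm}
\begin{pf}
Apply $p(z)$ to \eqref{eq:plant}, and use $p(z)w=0$ and \eqref{eq:filter}. This gives \eqref{eq:model}.
As $p_0$, $Q_{x,0}$ are invertible, \eqref{eq:filter} and \eqref{eq:model} can be solved in turn for $u(t)$, $e_x(t+1)$, $x(t+1)$, and $y(t+1)$. This defines \eqref{eq:xi}. \hfill$\blacksquare$
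\end{pf}
Thus, for any future inputs, the prediction from $\xi(t)$ is the true response of the plant.

We call the filters \emph{free} at time $k$ if $q_x(z)e_{x,k}=0$ and $q_u(z)e_{u,k}=0$. Their state is
\begin{equation*}
\eta_k=(e_{x,[k,k-n_{d,x}+1]},\,e_{u,[k,k-n_{d,u}+1]}).
\end{equation*}
If they are free at time $k$, then $\eta_{k-1}$ determines $e_{x,k}$ and $e_{u,k}$, and $\eta_k=A_e\eta_{k-1}$.
The matrix $A_e$ is block diagonal and consists of the companion matrices of $q_x$ and $q_u$.
A filter of degree zero contributes no block, and its free response is zero.
The filters are assumed to be asymptotically stable, that is, $A_e$ is Schur.

Let $\nu\geq0$ be the least integer with $\operatorname{im}A_e^{\nu}=\operatorname{im}A_e^{\nu+1}$. Then
\begin{equation}\label{eq:nu}
\operatorname{im}A_e^\nu\subseteq\operatorname{im}A_e^j\quad\text{for all }j\geq0.
\end{equation}
We have $\nu\leq\max\{nn_{d,x},mn_{d,u}\}$, and $\nu=0$ if the last coefficients of $q_x$ and $q_u$ are invertible.

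\section{Theoretical Guarantees}\label{sec:Theory}
An artificial reference has two parts.
The first consists of harmonic signals $x_{\mathrm a},u_{\mathrm a},y_{\mathrm a}$ with coefficients $r=(\theta_x,\theta_u,\theta_y)$, where $y_{\mathrm a}$ may be restricted to a fixed subset of the frequencies.
The second is the filter response $e_{x,\mathrm a},e_{u,\mathrm a}$ that starts at $\eta_{\mathrm a,0}=\theta_e$ and is free for $k\geq1$.
Stacking these signals gives $\xi_{\mathrm a,k}$ for $k\geq1$.

Fix a vector $\sigma>0$.
We write $(\theta_x,\theta_u)\in\mathcal{Z}_{F,\sigma}$ if, in each row of $\bar Cx_{\mathrm a}+\bar Du_{\mathrm a}$, the constant term plus the amplitudes of the sinusoids is at most the corresponding entry of $\bar c-\sigma$.
This set is convex, compact, and invariant under time shifts. Its elements satisfy
\begin{equation}\label{eq:margin}
\bar Cx_{\mathrm a,k}+\bar Du_{\mathrm a,k}\leq\bar c-\sigma\quad\text{for all }k.
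\end{equation}
Let $\mathcal{R}(t)$ be the convex set of all $r$ with $(\theta_x,\theta_u)\in\mathcal{Z}_{F,\sigma}$ whose signals solve \eqref{eq:plant} for the disturbance $w(t+k)$, $k\geq0$.
Let $r^\circledast(t)$ minimize $\|\theta_y\|_{P_y}^2$ over $\mathcal{R}(t)$, where $P_y\succ0$.
Its component $\theta_y^\circledast(t)$ is unique.
The \emph{optimal reachable output} $y^\circledast(t)$ is the value at $k=0$ of the signal with coefficients $\theta^\circledast_y(t)$.

The remaining weights are $Q\succeq0$, $R\succ0$, $Q_y\succ0$, and $P_e=\mathrm{diag}(P_x,P_u)\succ0$. We require
\begin{subequations}\label{eq:lyap}
\begin{align}
S_y^\top P_yS_y&=P_y,\\
A_e^\top P_eA_e+\mathrm{diag}(Q,0,R,0)&\preceq P_e,
\end{align}
\end{subequations}
where $Q$ and $R$ act on the entries $e_{x,k}$ and $e_{u,k}$ of $\eta_k$, if present.
Define
\begin{align*}
s_k&=\big(Q^{1/2}e_{x,k},\,R^{1/2}e_{u,k},\,Q_y^{1/2}(y_k-y_{\mathrm a,k})\big),\\
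\rho&=\big(s_0,\ldots,s_N,\,P_e^{1/2}\eta_{\mathrm a,N+1}\big),\qquad
\Phi=\big(\rho,\,P_y^{1/2}\theta_y\big).
\end{align*}
Then $\|s_k\|^2$ is the stage cost, and $\|\Phi\|^2$ is the sum of the stage, terminal, and offset costs.
For $N\geq1$, the IMMPC solves
\begin{subequations}\label{eq:mpc}
\begin{align}
J^*(t)={}&\min_{e_{u,0},\ldots,e_{u,N},\,r,\,\theta_e}\|\Phi\|^2\nonumber\\
\mathrm{s.t.}\;\;&\xi_0=\xi(t),\quad\xi_{k+1}=A_\xi\xi_k+B_\xi e_{u,k},\\
&(x_k,u_k)\in\mathcal{Z},\quad k\in\mathbb{N}_{[0,N]},\label{eq:path}\\
&(\theta_x,\theta_u)\in\mathcal{Z}_{F,\sigma},\label{eq:adm}\\
&\xi_N=\xi_{\mathrm a,N},\quad e_{u,N}=e_{u,\mathrm a,N},\label{eq:term}
\end{align}
\end{subequations}
and applies the input $u_0$ of any minimizer.
If the problem is feasible, a minimizer exists by compactness: the cost bounds $e_u$ and $\theta_y$, and $\theta_e$ enters only through $A_e^{N-1}\theta_e=\eta_{N-1}$.

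\begin{rem}\label{rem:last}
The condition $e_{u,N}=e_{u,\mathrm a,N}$ is not displayed in the optimization problem of \cite{BA2025}.
For $n_{d,u}=0$, every minimizer satisfies it anyway, as $e_{u,N}=e_{u,\mathrm a,N}=0$ is admissible and cheapest.
For $n_{d,u}>0$, their candidate solution presupposes it, since it reaches $\xi_{\mathrm a,N+1}$ with the input $e_{u,N}$.
The feasibility claims do not depend on it, because $e_{u,N}$ can be overwritten before shifting.
The convergence claim does, see Section~\ref{sec:Example}.
\end{rem}

\begin{thm}\label{thm:main}
Let the assumptions of Sections~\ref{sec:Setup} and~\ref{sec:Model} hold, and let the weights be as above and satisfy \eqref{eq:lyap}.
If \eqref{eq:mpc} is feasible at $t=n_n$, then it is feasible and $(x(t),u(t))\in\mathcal{Z}$ for all $t\geq n_n$.
If in addition
\begin{equation}\label{eq:horizon}
N\geq n+n_n+\nu,
\end{equation}
then $y(t)-y^\circledast(t)\to0$ as $t\to\infty$.
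In particular, \eqref{eq:horizon} holds if $N>n+m(n_n+n_{d,u})+nn_{d,x}$.
\end{thm}
\begin{pf}
If $a$ has least norm in a convex set that contains $b$, then differentiating along the segment from $a$ to $b$ gives the projection inequality
\begin{equation}\label{eq:proj}
\langle a,b-a\rangle\geq0,\quad\text{i.e.,}\quad\|b-a\|^2\leq\|b\|^2-\|a\|^2.
\end{equation}
It applies to $\Phi$, because the constraints are convex and $\Phi$ is linear in $\xi_0$ and the decision variables.
The argument $(t)$ marks the minimizer at time $t$, and $\zeta_k=(x_k,u_k)$.

\emph{Recursive Feasibility:}
Continue the optimal prediction at time $t$ by $e_{u,k}=e_{u,\mathrm a,k}$ for $k>N$.
The reference solves \eqref{eq:xi} for $k\geq1$, since it makes both sides of \eqref{eq:filter} and \eqref{eq:model} zero.
By \eqref{eq:term}, prediction and reference therefore agree for all $k\geq N$.
As $\xi(t+1)=\xi_1(t)$, advancing both by one step gives a feasible point at time $t+1$.
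Induction proves the first claim.

The agreement also shows, by Theorem~\ref{thm:model}, that the reference solves \eqref{eq:plant} for $k\geq N$.
Its residuals in \eqref{eq:plant} are harmonic, so they vanish for all $k$. Thus $r(t)\in\mathcal{R}(t)$.

\emph{Convergence of $y(t)$ to $y_{\mathrm a,0}(t)$:}
Let $\bar\eta(t)=\eta_{\mathrm a,N+1}(t)$. The shifted point has the cost vector
\begin{equation*}
\Phi^\circ=\big(s_1(t),\ldots,s_{N+1}(t),P_e^{1/2}A_e\bar\eta(t),P_y^{1/2}S_y\theta_y(t)\big).
\end{equation*}
Since stage $N+1$ lies on the reference, \eqref{eq:lyap} gives $\|\Phi^\circ\|^2\leq J^*(t)-\|s_0(t)\|^2$.
Together with \eqref{eq:proj}, this yields
\begin{equation}\label{eq:key}
\|s_0(t)\|^2+\|\Phi^\circ-\Phi(t+1)\|^2\leq J^*(t)-J^*(t+1).
\end{equation}
So $J^*\geq0$ is nonincreasing, and the right side tends to zero.
Hence $s_0(t)\to0$ and, for $k\in\mathbb{N}_{[0,N]}$,
\begin{subequations}
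\begin{align}
s_{k+1}(t)-s_k(t+1)&\to0,\label{eq:s}\\
A_e\bar\eta(t)-\bar\eta(t+1)&\to0,\label{eq:eta}\\
\zeta_{k+1}(t)-\zeta_k(t+1)&\to0.\label{eq:zeta}
\end{align}
\end{subequations}
The first two limits are blocks of $\Phi^\circ-\Phi(t+1)$, using $P_e\succ0$.
The third holds because both predictions start at $\xi(t+1)$, and the difference of their inputs $e_u$ tends to zero by \eqref{eq:s} and $R\succ0$.

Induction upward from $k=0$ in \eqref{eq:s} gives $s_k(t)\to0$ for all $k\leq N$.
As $A_e$ is Schur, \eqref{eq:eta} gives $\bar\eta(t)\to0$. Thus
\begin{equation}\label{eq:rho}
\rho(t)\to0,
\end{equation}
and in particular $y(t)-y_{\mathrm a,0}(t)\to0$.
Induction downward from $k=N$ in \eqref{eq:zeta} gives $\zeta_k(t)-\zeta_N(t+k-N)\to0$.
Every $\zeta_N$ lies on a reference and has the margin \eqref{eq:margin}.
Hence all inequalities in \eqref{eq:path} are strict for large $t$.

\emph{Convergence of $y_{\mathrm a,0}(t)$ to $y^\circledast(t)$:}
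Fix such a $t$ and let $\hat r=r^\circledast(t)-r(t)$.
Both terms lie in $\mathcal{R}(t)$, so the signals $(d_x,d_u,d_y)$ of $\hat r$ solve \eqref{eq:plant} with $w=0$.
Start this undisturbed plant and the filters at rest, so that $\hat\xi_0=0$.
Steer to $\hat x_n=d_{x,n}$ with the least-norm input, and set $\hat u_k=d_{u,k}$ for $k\geq n$.
Then $(\hat x,\hat u,\hat y)=(d_x,d_u,d_y)$ for $k\geq n$, and the filters are free for $k\geq n+n_n$.
By \eqref{eq:horizon} and \eqref{eq:nu}, there is a $\hat\theta_e$ with
\begin{equation*}
\hat\eta_{N-1}=A_e^{N-n-n_n}\hat\eta_{n+n_n-1}=A_e^{N-1}\hat\theta_e.
\end{equation*}
As $N-n_n\geq n$, this trajectory satisfies \eqref{eq:term} with the reference $(\hat r,\hat\theta_e)$.

Add $\lambda(\hat e_u,\hat r,\hat\theta_e)$ to the minimizer.
The equality constraints persist by linearity, \eqref{eq:adm} holds for $\lambda\in[0,1]$ by convexity, and \eqref{eq:path} holds for small $\lambda>0$ by strictness.
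We apply \eqref{eq:proj} to \eqref{eq:mpc} and to the problem defining $r^\circledast$, and omit $t$:
\begin{align*}
0&\leq\langle\rho,\hat\rho\rangle+\langle\theta_y,\theta_y^\circledast-\theta_y\rangle_{P_y},\\
0&\leq\langle\theta_y^\circledast,\theta_y-\theta_y^\circledast\rangle_{P_y}.
\end{align*}
Their sum is
\begin{equation}\label{eq:final}
\|\theta_y(t)-\theta_y^\circledast(t)\|_{P_y}^2\leq\langle\rho(t),\hat\rho\rangle.
\end{equation}
The vector $\hat\rho$ is built from $\hat e_{x,k}$, $\hat e_{u,k}$, $C(\hat x_k-d_{x,k})$, and $A_e^2\hat\eta_{N-1}$.
It is therefore a fixed linear function of $(d_{x,k},d_{u,k})$, $k\in\mathbb{N}_{[0,N]}$.
These are differences of points of $\mathcal{Z}$, so $\hat\rho$ is bounded uniformly in $t$.
By \eqref{eq:rho} and \eqref{eq:final}, $y_{\mathrm a,0}(t)-y^\circledast(t)\to0$. \hfill$\blacksquare$
\end{pf}

\section{Comparison}
Several ingredients above are known.
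The shifted candidate is classical \citep{Mayne2000}, and its form for IMMPC is that of \cite{BA2025}.
Moving the reference along the segment toward the optimal one is the idea of \cite{Limon2008}, and the set $\mathcal{Z}_{F,\sigma}$ comes from \cite{Krupa2022}.
Bounds on the reference error by the tracking cost, in the spirit of \eqref{eq:final}, appear in \cite{Soloperto2023} and in Lemma~2 of \cite{Koehler2023}.
Using strong convexity to show that consecutive iterates merge is routine for descent methods.
What we add is its use in \eqref{eq:key}, read in both directions along the horizon.
This removes three parts of the original proof.

First, we never show that the extended state approaches the reference.
The original proof needs this to gain room in the constraints, and uses detectability of $(A,C)$ because $Q$ may be singular.
Here the room is inherited from the terminal points of earlier predictions.

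Second, we do not pass to an exactly converged closed loop.
That step requires a limiting argument, or a uniform local cost bound with suitably ordered constants as in \cite{Koehler2023}.
Inequality \eqref{eq:final} holds at finite times.
Since we perturb the minimizer itself, no step size has to be balanced against a transition cost.

Third, we steer only the plant.
The original proof also brings both filters to rest in finite time.
For this, it excludes pole-zero cancellations and examines the uncontrollable modes of the extended state.
The terminal constraint already admits free filter responses, so this is unnecessary.

Theorem~\ref{thm:main} also does not assume that the regulator equations have a unique solution.
For the four-tank simulation of \cite{BA2025}, where $n=4$, $m=2$, $n_n=3$, and $n_{d,x}=n_{d,u}=0$, the sufficient horizon drops from $11$ to $7$.

\section{Example}\label{sec:Example}
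This section supports Remark~\ref{rem:last} and is not used in the proof.
We show that convergence can fail if $e_{u,N}=e_{u,\mathrm a,N}$ is deleted from \eqref{eq:term}.

Let $n=m=2$, $A=-2I$, $B=C=I$, and $w=0$, with constant references, $\mathcal{Z}=[-1,1]^4$, and margins $1/2$.
Take $p(z)=1-z^{-1}$, $q_x=I$, and $q_u(z)=I-Mz^{-1}$, with $M$ invertible and Schur.
Choose $Q=0$, $R=I$, $Q_y=P_y=\varepsilon I$, $P_u=\sum_{j\geq0}(M^j)^\top M^j$, and $N=7$.
For $\varepsilon>0$, all assumptions of \cite{BA2025} hold, and $y^\circledast=0$.

Ignore the inequality constraints for now.
Then $e_{u,7}=0$ is optimal, and $\xi_7=\xi_{\mathrm a,7}$ fixes the reference and imposes $e_{x,7}=0$.
With $c_k=e_{x,k}+\tfrac12Me_{u,k-1}$ and $H=I+\tfrac12M$, the dynamics and this terminal condition read
\begin{equation*}
c_{k+1}=-2c_k+He_{u,k},\qquad e_{u,6}=2c_6.
\end{equation*}
With $W=I+(M^2)^\top P_uM^2$, the cost is
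\begin{equation*}
\sum_{k=0}^{5}\|e_{u,k}\|^2+\|e_{u,6}\|_W^2+\varepsilon\Big(\|x_7\|^2+\sum_{k=0}^{7}\|x_k-x_7\|^2\Big).
\end{equation*}
This reduced problem is strictly convex in the inputs for every Schur $M$ and every $\varepsilon\geq0$.
It yields a linear closed loop in $(c(t),e_u(t-1),x(t))$, whose matrix $A_{\mathrm{cl}}$ is continuous in $(M,\varepsilon)$.

Let $\varepsilon=0$ and $G=HH^\top$.
The cost-to-go is $c_k^\top X_k^{-1}c_k$, where $X_6=W^{-1}/4$ and $X_k=(X_{k+1}+G)/4$.
Thus $X_1=4^{-6}W^{-1}+\gamma G$ with $\gamma=\sum_{j=1}^54^{-j}<1/3$.
The matrix $A_{\mathrm{cl}}$ is block triangular with diagonal blocks $-2X_1(X_1+G)^{-1}$, $0$, and $I$. Therefore
\begin{equation}\label{eq:det}
\det(I+A_{\mathrm{cl}})=\frac{4\det\big((1-\gamma)G-4^{-6}W^{-1}\big)}{\det(X_1+G)}.
\end{equation}
This is positive at $M=0$. Now let $\mu\to\infty$ in
\begin{equation*}
M_\mu=\begin{pmatrix}0&\mu^{-3}\\ \mu&0\end{pmatrix}.
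\end{equation*}
We have $M_\mu^2=\mu^{-2}I$ and $P_u=O(\mu^2)$, so $W\to I$.
Also $\det H\to1$ and $\|H\|\to\infty$, so the eigenvalues of $G$ tend to $0$ and $\infty$.
Hence \eqref{eq:det} is negative at $M_\mu$ for some large $\mu$.

Both signs persist for a small $\varepsilon>0$.
For some $\tau\in(0,1)$, the invertible Schur matrix $M=\tau M_\mu$ therefore gives $A_{\mathrm{cl}}$ the eigenvalue $-1$.
A small eigenvector generates a solution of period two along which the ignored inequalities hold, so it also solves the constrained closed loop.
Its output $y=x$ is not identically zero.
Otherwise $e_x=0$ and $e_u(t)=Me_u(t-1)$, which forces the periodic solution to vanish.
Thus $y(t)-y^\circledast(t)$ does not tend to zero.

\section{Summary}
We proved the IMMPC guarantees for controllable linear plants with harmonic disturbances, compact polytopic constraints, and stable filters, where the terminal constraint includes the last input.
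The projection inequality shows that consecutive predictions merge, and it then bounds the distance to the optimal reachable output.
The horizon $N\geq n+n_n+\nu$ suffices, and detectability is not needed.

\end{document}
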